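# Honest Confidence Intervals for Temporally Local Maximum Likelihood Under Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence intervals for the current value of a scalar stochastic parameter from one path of length $T$, without a model for its dynamics. Their coverage, averaged over the parameter and the data, is at least $1-\alpha$ at every sample size and for every jointly stationary process. The observation density must be known and admit unbiased estimators, with bounded variance, of the first two powers of the (possibly transformed) estimation error. The radius is of the order of the error of the rolling estimator plus $T^{-1/4}$. If the parameter is exogenous and locally flat, and the errors are small, exceed $T^{-1/4}$ in order and obey a law of large numbers, the radius can be brought arbitrarily close to the infeasible error quantile.

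In the Gaussian mean model with an Ornstein–Uhlenbeck parameter of persistence $N\to\infty$, we find the smallest honest critical value exactly. It is infinite for Ultra Long Run dynamics, $T=O(N)$. If $T/N\to\infty$ and feedback from the data to the parameter is excluded, it is the normal quantile. If feedback is allowed and $N^p\ll T\lesssim N^{p+1}$, it solves a moment problem of order $2p$. At level 95% its first two values are 4.47 and 2.68. The intervals are applied to the contagion rate of an SIS model.

**Keywords:** Local Maximum Likelihood, Rolling Estimator, Honest Confidence Interval, Feedback, Ultra Long Run, Moment Problem, SIS Model.

## 1 Introduction

The error of a rolling estimator has two sources: sampling noise, and the movement of the parameter within the window. With well-chosen weights the two have comparable size. The usual intervals account for the first only.

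Gourieroux, Jasiak (2021) study Temporally Local Maximum Likelihood (TLML) estimators when the parameter $(\theta_t)$ is stationary with unspecified dynamics. They conclude, in their Section 3.4.2, that the unknown law of $(\theta_t)$ rules out a useful confidence interval. They suggest simulating scenarios instead, or fitting an Ultra Long Run (ULR) model. We show that such intervals exist, and we determine how short they can be.

For a scalar parameter, under the unbiasedness condition A.2 on the observation density, stationarity alone yields a finite sample interval that adapts to the error of the estimator (Propositions 1 and 2). Under exogeneity and the conditions of Proposition 3, a second interval does nearly as well as a statistician who knows the true scenario. In the Gaussian model with an Ornstein–Uhlenbeck parameter, the ULR dynamics are the exact frontier for this efficiency. In the same model, allowing the parameter to react to past data, as a contagion rate reacts to health policy, has a cost that we compute (Proposition 5).

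Existing intervals restrict the parameter path. It may be smooth [Karmakar, Richter, Wu (2022)], close to constant [Müller, Petalas (2010)], or close to a diffusion [Foster, Nelson (1996)]. Rough paths are treated by undersmoothing [Giraitis, Kapetanios, Yates (2014), Nishi (2024)]. When coverage is required for each fixed path, the length cannot adapt to unknown smoothness [Low (1997); see Sahu, Wells (2026) for current effects in bandits].

The closest results concern average coverage. Cai, Low, Ma (2014) obtain adaptive bands over a range of smoothness classes, and the rate $T^{-1/4}$ appears for confidence balls in Li (1989). Armstrong, Kolesár, Plagborg-Møller (2022) derive robust critical values for normal means from moment problems, and obtain asymptotic coverage when the moments are estimated. In our setting the parameter is a dependent process, and coverage holds at the last date without ergodicity. A lower bound also shows how many moments can be used. Conformal methods for time series cover an observable outcome rather than a latent parameter [see e.g. Gibbs, Candès (2021), Barber, Pananjady (2025)].

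Section 2 sets out the model. Section 3 gives the intervals and the lower bounds. Section 4 treats the Susceptible-Infected-Susceptible (SIS) model, and Section 5 discusses the limits of the results. The longer proofs are in three Appendices.

## 2 The Dynamic Model and the Coverage Requirement

### 2.1 The model

The parameter takes values in an interval $\Theta\subset\mathbb R$. The transition density $l(y_t|y_{t-1};\theta)$ is known, and we observe $y_1,\dots,y_T$ with $T\ge3$.

**Assumption A.1: Stationarity.** The process $(y_t,\theta_t)_{t\in\mathbb Z}$ is strictly stationary, and $y_t$ has density $l(\cdot|y_{t-1};\theta_t)$ given $\mathcal G_{t-1}$.

Two choices of $\mathcal G_{t-1}$ define two classes of laws, with $\mathcal P_0\subset\mathcal P$:

- the class $\mathcal P$ (*feedback allowed*), where $\mathcal G_{t-1}=\sigma(y_s,\ s<t;\ \theta_s,\ s\le t)$;
- the class $\mathcal P_0$ (*exogenous parameter*), where $\mathcal G_{t-1}=\sigma(y_s,\ s<t;\ \theta_s,\ s\in\mathbb Z)$.

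Fix $\alpha\in(0,1)$. A set $C_T=C_T(y_1,\dots,y_T)$ is **honest** on a class if $P(\theta_T\in C_T)\ge1-\alpha$ for every $P$ in that class. Its Lebesgue measure is denoted $|C_T|$.

**Assumption A.2($p$): Unbiased error moments.** We know an odd, strictly increasing, 1-Lipschitz function $h$ with $h'(0)=1$, statistics $g_1,\dots,g_{2p}$ and a constant $v>0$ such that, for all $\theta,m\in\Theta$, all $y'$ and $j\le2p$,

$$\int g_j(y,y';m)\,l(y|y';\theta)\,dy=h(\theta-m)^j,\qquad \int g_j(y,y';m)^2\,l(y|y';\theta)\,dy\le v.$$

We write A.2 for A.2(1). This assumption does not involve the dynamics of $\theta_t$.

**Example 1: Bounded parameter.** Suppose $\Theta$ is bounded and $\theta,\dots,\theta^{2p}$ have unbiased estimators with bounded second moments. Take $h(e)=e$ and expand $(\theta-m)^j$. This covers a Poisson intensity and a Gaussian variance.

**Example 2: Gaussian mean.** Let $y_t=\theta_t+u_t$, with standard normal noise and $\Theta=\mathbb R$. The function $h(e)=\int_0^e(\sin u/u)^2du$ is entire, and $|h(e+\mathrm is)|\le\pi/2+\exp(2|s|)$. Following the device of Stefanski (1989), put $g_j=E\,h(y-m+\mathrm iu')^j$, where $u'\sim N(0,1)$. These statistics are real and bounded. The law of $u_t+\mathrm iu'$ is rotation invariant, so the mean value property gives A.2($p$) for every $p$.

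**Example 3: Binary data.** Some such assumption is needed. If $y_t$ is Bernoulli$(\theta_t)$, the constant $\theta_t=1/2$ and an i.i.d. uniform $\theta_t$ give the same law to the data. At that law, an honest set has expected length at least $1-\alpha$.

### 2.2 The TLML estimator as a centre

Let $n=\lfloor T/3\rfloor$. The TLML estimator with weights $w$ is

$$\hat\theta_t(w)=\arg\max_{\theta\in\Theta}\sum_{i=0}^{n-1}w(i)\log l(y_{t-i}|y_{t-i-1};\theta).$$

A **centre** $m_t$ is a $\Theta$-valued function of $y_{t-2n},\dots,y_{t-1}$, the same for all $t$. The main example is $m_t=\hat\theta_{t-1}(w)$, possibly computed from a pseudo-likelihood. Write

$$x_t=h(\theta_t-m_t),\qquad g_j(t)=g_j(y_t,y_{t-1};m_t).$$

Then $E[g_j(t)|\mathcal G_{t-1}]=x_t^j$. Our intervals have the form

$$C_T=\{\theta\in\Theta:\ |h(\theta-m_T)|\le R_T\}.\tag{2.1}$$

We call $R_T$ the radius. The half-length is at most $R_T$ if $h(e)=e$, and at most $R_T(1+o(1))$ as $R_T\to0$ in general.

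## 3 Confidence Intervals Under Stationarity

We use the maximal ergodic inequality: for a stationary sequence $Y_i\ge0$,

$$P\Big(\sup_I I^{-1}\sum_{i=1}^IY_i>\lambda\Big)\le EY_1/\lambda.\tag{3.1}$$

We also use Doob's inequality in the following form. For $n$ martingale differences with second moments at most $s^2$, the largest absolute sum over a subinterval has $L^2$ norm at most $4s\sqrt n$.

### 3.1 Calibration without observing the parameter

Past coverage failures are not observed, so we estimate upper bounds for them. A **monitor** of radius $r$ and delay $\ell\ge0$ is a statistic $Z_t=Z(y_{t-2n},\dots,y_{t+\ell})$ such that, throughout the class considered,

$$X_t:=E[Z_t|\mathcal G_{t-1}]\ \ge\ 1\{|x_t|>r\}.$$

Let $M$ be the largest absolute sum of $Z_t-X_t$ over a subinterval of $\{1,\dots,n\}$. Let $\sigma$ be a bound on $EM$ over the class.

Given $\beta\in(0,1)$ and a threshold $b\ge0$, the monitor **passes** at date $\tau$ if

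$$\sum_{t=s}^{\tau-\ell}(Z_t-\beta)\le b\quad\text{for all } s\in(\tau-n,\tau-\ell].$$

This is a cumulative sum rule in the sense of Page (1954). At $\tau=T$ it uses only $y_1,\dots,y_T$.

**Lemma 1:** Take monitors with radii $r_0<r_1<\cdots$ and a common $\beta$. Let $R_\tau$ be the smallest radius that passes at $\tau$, or $\infty$ if none does. Then

$$P(|x_T|>R_T)\le\beta+\frac1n\sum_j(\ell_j+b_j+\sigma_j).$$

**Proof:** Put $\tau_0=0$. While $\tau_{i-1}<n$, let $\tau_i$ be the last date at which $R$ attains its minimum over $(\tau_{i-1},n]$. The values $R_{\tau_i}$ increase strictly, and $R_t\ge R_{\tau_i}$ on the stretch $(\tau_{i-1},\tau_i]$.

If $R_{\tau_i}=\infty$, this stretch contains no failure. If $R_{\tau_i}=r_j$, monitor $j$ passes at $\tau_i$. The number of dates in the stretch with $|x_t|>R_t$ is then at most

$$\ell_j+\sum_{t=\tau_{i-1}+1}^{\tau_i-\ell_j}X_t^{(j)}\le \ell_j+M_j+b_j+\beta(\tau_i-\tau_{i-1}).$$

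Each $j$ occurs at most once. Sum over $i$ and take expectations. By stationarity, the expected number of failures in $\{1,\dots,n\}$ is $nP(|x_T|>R_T)$. QED

**Lemma 2:** Fix $p\ge1$, $\delta>0$ and $0<\beta'<\beta<\alpha$. Suppose each $r\in(0,1]$ has a monitor with $\ell+\sigma\le K\sqrt n\,r^{-2p}$, where $K$ does not depend on $r$ or $T$. Use the radii $r_j=Ln^{-1/(4p)}(1+\delta)^j\le1$, $j\ge0$, with

$$b_j=\frac{(\alpha-\beta)n}{4(j+1)^2},\qquad L^{2p}=\frac{2K}{(\alpha-\beta)[1-(1+\delta)^{-2p}]}.$$

Then (2.1) is honest.

Moreover, consider laws $P_T$ in the class and grid radii $r=r(T)$ with $Tr^{4p}\to\infty$. Suppose the monitor of radius $r$ satisfies $E(k^{-1}\sum_{t=1}^kX_t-\beta')_+\to0$ for some $k=o(T/\log^2(Tr^{4p}))$. Then $P_T(R_T\le r)\to1$.

**Proof:** Both $\sum b_j$ and $\sum(\ell_j+\sigma_j)$ are at most $(\alpha-\beta)n/2$, so Lemma 1 gives honesty.

At the radius $r$ we have $b\asymp T/\log^2(Tr^{4p})$ and $\sigma=O(T(Tr^{4p})^{-1/2})$. Hence $k+\sigma=o(b)$. Cut the dates $T-\ell,T-\ell-1,\dots$ into blocks of length $k$, and apply (3.1) to the variables $(\text{block mean of }X-\beta')_+$. Since $X_t\ge0$, with probability tending to one every backward sum of $i$ terms $X_t$ is at most $\beta k\lceil i/k\rceil\le\beta i+k$. The corresponding sums of $Z_t-X_t$ are uniformly $O_P(\sigma)$, so the monitor passes. QED

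### 3.2 Arbitrary stationary dynamics

**Proposition 1:** Assume A.2. For any centre, define

$$V_T=\max_{1\le i\le n}\frac1i\Big[\sum_{t=T-i+1}^Tg_2(t)-4\sqrt{vn}\Big],\qquad R_T^2=\frac4\alpha\max\big\{V_T,\ 8\sqrt{v/n}\big\}.$$

The interval (2.1) is honest on $\mathcal P$. For every $P\in\mathcal P$,

$$ER_T\le\alpha^{-1/2}\big[\,4(Ex_T^2)^{1/2}+24(v/n)^{1/4}\big].\tag{3.2}$$

**Proof:** The statistic $Z_t=g_2(t)/r^2$ is a monitor with $\ell=0$ and $\sigma=4\sqrt{vn}/r^2$. Take $b=\sigma$, $\beta=\alpha/2$ and $r_j^2=2^j(32/\alpha)\sqrt{v/n}$ for all $j\ge0$. The bound in Lemma 1 then equals $\alpha$. Radius $r$ passes at $T$ if and only if $r^2\ge2V_T/\alpha$, so the smallest passing radius is at most the stated $R_T$. Inequality (3.2) is proved in Appendix 1. QED

Note that $Ex_T^2\le E(\theta_T-m_T)^2$. No mixing, ergodicity or smoothness is required.

The weights can also be chosen from the data. Let $m_t^{(j)}=\hat\theta_{t-1}(w_j)$, $j=1,\dots,J$, have errors $x_t^{(j)}=h(\theta_t-m_t^{(j)})$. Put $U_s^{(j)}=g_{2p}(y_s,y_{s-1};m_s^{(j)})/\sqrt{vn}$. Define probability vectors by

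$$\pi_{t,i}(j)\propto\frac1{j(j+1)}\prod_{s=t-i}^{t-1}\Big[1-U_s^{(j)}+\tfrac12(U_s^{(j)})^2\Big],\qquad\pi_t=\frac1n\sum_{i=0}^{n-1}\pi_{t,i}.$$

The **aggregated centre** $m_t$ is the smallest $\pi_t$-median of the $m_t^{(j)}$. The rule adapts familiar second-order exponential weights and their averaging over time [Cesa-Bianchi, Mansour, Stoltz (2007), Juditsky, Rigollet, Tsybakov (2008), Catoni (2012)].

**Proposition 2:** Under A.2($p$), for every $P\in\mathcal P$,

$$\tfrac12Ex_t^{2p}\le E\sum_j\pi_t(j)(x_t^{(j)})^{2p}\le\min_j\Big\{E(x_t^{(j)})^{2p}+[1+\log (j(j+1))]\sqrt{v/n}\Big\}.$$

**Proof:** See Appendix 1.

### 3.3 Exogenous parameters

Proposition 1 loses a constant factor. A statistician who knew the dynamics would use a quantile of $|x_T|$. Under exogeneity, the data can replace that knowledge.

**Proposition 3:** Assume A.2, and fix $\alpha_0\in(0,\alpha)$ and $\kappa>1$. For any centre there is an interval (2.1), honest on $\mathcal P_0$ for every $T$, with the following property. We have $P_T(R_T\le\kappa\bar r)\to1$ for all sequences $P_T\in\mathcal P_0$ and $\bar r=\bar r_T$ such that:

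i) $\bar r\to0$, $T\bar r^4\to\infty$ and $Ex_t^2=O(\bar r)$;

ii) $k^{-1}\sum_{t=1}^k1\{|x_t|>\bar r\}\le\alpha_0+o_P(1)$ for some $k=o(T/\log^2(T\bar r^4))$;

iii) $\max_{1\le s\le\ell}E(\theta_{t+s}-\theta_t)^2=o(\bar r^2)$ whenever $\ell=O(\bar r^{-2}/\log(1/\bar r))$.

**Proof:** See Appendix 2.

The interval does not depend on $P_T$ or $\bar r$. If $\bar r$ is the $(1-\alpha_0)$-quantile of $|x_t|$, condition ii) is a law of large numbers. The error may be biased and non-Gaussian.

Condition iii) is local flatness. It holds if $E(\theta_{t+s}-\theta_t)^2\le(s/N)^{2a}$ for some unknown $a\in(0,1]$, and $\bar r$ is at least of the usual order $N^{-a/(2a+1)}$. Jumps are allowed.

The proof splits the error in two. Its average over $\ell$ dates is observed precisely enough for its distribution to be recovered by deconvolution. The deviation from that average need only be small, and second moments can certify this.

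### 3.4 The ULR frontier and the cost of feedback

This subsection concerns the Gaussian model of Example 2. There the term $T^{-1/4}$ cannot be avoided at any exogenous law.

**Proposition 4:** For every $c>0$ there is $\pi>0$ such that, for all large $T$, every $C_T$ honest on $\mathcal P_0$ and every $P\in\mathcal P_0$ satisfy $P(|C_T|>cT^{-1/4})\ge\pi$.

**Proof:** Put $a=2c/(1-\alpha)$ and $s=aT^{-1/4}<1$. Let $Q\in\mathcal P_0$ have as parameter $\theta'_t=\theta_t+s\zeta_t$, with independent standard normal $\zeta_t$. Given $\theta$ and the data, $\theta'_T$ is normal with variance $s^2/(1+s^2)$, so its density is at most $1/s$. Honesty therefore gives, for the event $B=\{|C_T|>cT^{-1/4}\}$,

$$Q(B)\ge1-\alpha-c/a=(1-\alpha)/2.$$

The likelihood ratio of $(\theta,y_1,\dots,y_T)$ has second moment $(1-s^4)^{-T/2}\to\exp(a^4/2)$ under $P$. By Cauchy–Schwarz, $P(B)\ge Q(B)^2(1-s^4)^{T/2}$. QED

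Now let $P_T$ be the exogenous law with $\theta_t=\tilde\theta(t/N)$. Here $N=N_T\to\infty$, and $\tilde\theta$ is the stationary solution of

$$d\tilde\theta=-\gamma(\tilde\theta-\mu)\,d\tau+\eta\,dW,\qquad\gamma,\eta>0.\tag{3.3}$$

The ULR case of Gourieroux, Jasiak (2021) is $N=T$. Let $\tilde m_t=E[\theta_t|y_s,s<t]$ be the Kalman predictor and $\varepsilon^2\sim\eta N^{-1/2}$ its mean squared error. With known dynamics one would report $\tilde m_T\pm z\varepsilon$, where $z$ is the normal $(1-\alpha/2)$-quantile.

The **honest critical value** $c^*$ of a class is the infimum of those $c$ for which there are sets $C_T$, honest on the class for every $T$, with

$$P_T\big(C_T\subset[\tilde m_T-c\varepsilon,\ \tilde m_T+c\varepsilon]\big)\to1.$$

Let $S_p(c)$ be the supremum of $G(|u|>c)$ over all laws $G$ that share the first $2p$ moments of $N(0,1)$. Put $c_p=\inf\{c>0:S_p(c)<\alpha\}$.

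**Proposition 5:** In the Gaussian model with dynamics (3.3):

i) If $T=O(N)$, then $c^*(\mathcal P_0)=c^*(\mathcal P)=\infty$.

ii) If $T/N\to\infty$, then $c^*(\mathcal P_0)=z$.

iii) If $T/N^p\to\infty$ and $T=O(N^{p+1})$ for an integer $p\ge1$, then $c^*(\mathcal P)=c_p$. We have $c_p>z$, and $c_p\to z$ as $p\to\infty$.

iv) Let sets of any shape, honest on $\mathcal P_0$, satisfy $P_T(|C_T|\le2\bar c_T\varepsilon)\to1$ for some numbers $\bar c_T$. Then $\liminf\bar c_T\ge z$. The inequality is strict if the sets are honest on $\mathcal P$ and $T$ is bounded by a power of $N$.

In ii) and iii), every $c>c^*$ is attained by an interval (2.1) whose centre aggregates geometrically weighted TLML estimators. This interval depends only on $T,\alpha,c$ and, in iii), on $p$.

**Proof:** See Appendix 3.

For $\alpha=0.05$, the sharp Chebyshev inequality gives $c_1^2=20$. The sharp Cantelli inequality, applied to $u^2$, gives $c_2^2=1+\sqrt{38}$. The critical values are therefore:

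| Persistence | Feedback excluded | Feedback allowed |
|---|---|---|
| $T\lesssim N$ | $\infty$ | $\infty$ |
| $N\ll T\lesssim N^2$ | 1.96 | 4.47 |
| $N^2\ll T\lesssim N^3$ | 1.96 | 2.68 |
| $N^p\ll T\lesssim N^{p+1}$ | 1.96 | $c_p$ |

The data have the same law in both columns. The difference is the price of not assuming exogeneity.

**Remark 1:** When $N\asymp T$, the weights $(1-n^{-1/2})^i$ give a mean squared error $O(T^{-1/2})$, by (a.4). Proposition 1 then yields a length $O_P(\varepsilon)$. At the ULR frontier the Kalman rate is thus attained, but no fixed multiple of $\varepsilon$ bounds the length with probability tending to one.

## 4 An Illustration

### 4.1 The stochastic SIS model

Consider a population of fixed size $n_0\ge4$. Let $y_t$ be the number of infected, $a_t\in[0,1]$ the contagion rate, and $c\in(0,1)$ a known recovery rate.

The binomial SIS chain is absorbed at zero, so a boundary rule is needed for a nondegenerate stationary law. Gourieroux, Jasiak (2021) truncate the binomials. We instead let $I_t$ be the point of $[2,n_0-2]$ nearest to $y_{t-1}$, put $S_t=n_0-I_t$, and use the transition

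$$y_t\,|\,\mathcal G_{t-1}\sim\mathcal B(S_t,\ a_tI_t/n_0)*\mathcal B(I_t,\ 1-c).$$

Let $\zeta_t=S_tI_t/n_0$ and $e_t=y_t-(1-c)I_t$. The binomial moments show that

$$\psi_{1t}=\frac{e_t}{\zeta_t},\qquad\psi_{2t}=\frac{e_t^2-e_t-c(1-c)I_t}{\zeta_t^2(1-1/S_t)}$$

are bounded and conditionally unbiased for $a_t$ and $a_t^2$. Hence A.2 holds with $h(e)=e$, $g_1=\psi_1-m$ and $g_2=\psi_2-2m\psi_1+m^2$. The interval of Proposition 1 is therefore valid for any jointly stationary contagion process, including one that responds to past counts.

### 4.2 Stochastic contagion

The Poisson TLML estimator with window $H$ maximizes $\sum_{s=t-H}^{t-1}[y_s\log\lambda_s(a)-\lambda_s(a)]$ over $[0,1]$, where $\lambda_s(a)=a\zeta_s+(1-c)I_s$.

**Proposition 6:** Let $a_t=\varphi(\tilde\theta(t/N))$ be exogenous, with $\tilde\theta$ as in (3.3), $\varphi:\mathbb R\to[0,1]$ Lipschitz and $N\to\infty$.

i) Aggregate the windows $H_j=\lceil\sqrt n/j\rceil$, $j\le\lceil\sqrt n\rceil$, with $p=1$. The radius of Proposition 1 satisfies $ER_T=O(N^{-1/4}+T^{-1/4})$.

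ii) Suppose $T/N\to\infty$ and take a window $H\asymp\sqrt N$. Let $q_T$ be the $(1-\alpha_0)$-quantile of $|a_T-m_T|$. The radius of Proposition 3 satisfies $R_T\le\kappa q_T+o_P(N^{-1/4})$.

**Proof:** Let $u_s=y_s-\lambda_s(a_s)$, a bounded martingale difference. At the maximizer $m_t$,

$$(a_t-m_t)\sum_s\frac{\zeta_s}{\lambda_s(m_t)}\big[\zeta_s(a_t-m_t)+\zeta_s(a_s-a_t)+u_s\big]\le0.$$

Both $\zeta_s$ and $\lambda_s(m_t)$ lie between positive constants and depend on $s$ only through $I_s$. Hence, for a constant $K$,

$$|a_t-m_t|\le\frac KH\Big[\sum_s|a_s-a_t|+\sum_{i=2}^{n_0-2}\Big|\sum_s1\{I_s=i\}u_s\Big|\Big].$$

Since $E(a_{t+s}-a_t)^2=O(s/N)$, we get $Ex_t^2=O(H/N+1/H)$. Part i) follows from (3.2) and Proposition 2 with $j=\lceil\sqrt{n/N}\rceil$.

In ii), $Ex_t^2=O(N^{-1/2})$, so $q_T=O(N^{-1/4})$. Put $\bar r=\max(q_T,\omega N^{-1/4})$, where $\omega\to0$ so slowly that $\omega^4\min(\log N,T/N)\to\infty$. Conditions i) and iii) of Proposition 3 follow.

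It remains to check condition ii). Every transition gives the state $0$ a mass at least $p_0=(2c/n_0)^{n_0}$. The chain can therefore be driven by i.i.d. uniforms, independent of $\tilde\theta$, and reset to $0$ whenever the uniform is below $p_0$. Outside an event of probability $(1-p_0)^i$, the error $x_t$ is a function of the uniforms and of $\tilde\theta$ at the last $H+i+1$ dates. The maximal correlation between the past and the future of $\tilde\theta$ at distance $\tau$ is $e^{-\gamma\tau}$. So the autocovariances of $1\{|x_t|>\bar r\}$ tend to zero uniformly as the lag divided by $N$ tends to infinity. Chebyshev's inequality gives condition ii) with $k=\lceil\sqrt{TN}\rceil$. QED

## 5 Concluding Remarks

Under A.2, stationarity is enough for finite sample inference on the current value of a time varying parameter. In the Gaussian benchmark, ignorance of the dynamics costs asymptotically nothing if the parameter is known to be exogenous and reverts faster than a ULR process. If feedback is possible, the critical value is set by the number of error moments that the sample can resolve.

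The results have limits. Coverage is not conditional on the parameter path, and it relies on the moment identities in A.2. The finite sample constants are conservative and have not been tuned for short series. The lower bounds are proved for the Gaussian model only. Under feedback, the values $c_p$ concern symmetric bands around the Kalman predictor. For sets of other shapes we prove a strict loss but do not compute it.

## Appendix 1: Expected Radius and Choice of Weights

**a) Proof of (3.2).** Put $b=4\sqrt{vn}$, and let $A_i$ be the sum of the last $i$ terms $g_2(t)-x_t^2$. Then $V_T\le V'+V''$, where

$$V'=\sup_i\frac1i\sum_{t=T-i+1}^Tx_t^2,\qquad V''=\max_{i\le n}\frac{(A_i-b)_+}{i}.$$

By (3.1), $P(V'>\lambda)\le Ex_T^2/\lambda$.

If $V''>\lambda$, then either $A_i>b$ for some $i\le b/\lambda$, or $A_i>2^jb$ for some $j\ge0$ and $i\le2^{j+1}b/\lambda$. Doob's inequality gives $E\max_{i\le I}A_i^2\le16vI$. Hence

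$$P(V''>\lambda)\le\frac{16v}{b\lambda}\Big(1+\sum_{j\ge0}2^{1-j}\Big)=\frac{20\sqrt{v/n}}\lambda.$$

A tail bound $P(Y>\lambda)\le a/\lambda$ implies $E\sqrt Y\le2\sqrt a$. Since $2(\sqrt8+2\sqrt{20})<24$, (3.2) follows. QED

**b) Proof of Proposition 2.** The error $x_t$ is a $\pi_t$-median of the $x_t^{(j)}$. So for every real $u$,

$$|x_t-u|^{2p}\le2\sum_j\pi_t(j)|x_t^{(j)}-u|^{2p}.\tag{a.1}$$

Taking $u=0$ gives the first inequality.

For the second, let $\Omega_i=\sum_j[j(j+1)]^{-1}\prod_{s=1}^i[1-U_s^{(j)}+(U_s^{(j)})^2/2]$, so that $\Omega_0\le1$. Applying $\log(1+u)\le u$ to the ratios $\Omega_s/\Omega_{s-1}$ gives

$$\log \Omega_n\le\sum_{s=1}^n\sum_j\pi_{s,s-1}(j)\big[-U_s^{(j)}+(U_s^{(j)})^2/2\big].$$

Since $(1-u+u^2/2)(1+u+u^2/2)\ge1$, we also have, for each $j$,

$$\log \Omega_n\ge-\log (j(j+1))-\sum_{s=1}^n\big[U_s^{(j)}+(U_s^{(j)})^2/2\big].$$

Given $\mathcal G_{s-1}$, the variable $U_s^{(j)}$ has mean $(x_s^{(j)})^{2p}/\sqrt{vn}$ and second moment at most $1/n$. Compare the two bounds, take expectations and multiply by $\sqrt{v/n}$. By stationarity, $E[\pi_{s,s-1}(j)(x_s^{(j)})^{2p}]=E[\pi_{t,s-1}(j)(x_t^{(j)})^{2p}]$, which gives the result. QED

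## Appendix 2: A Monitor for Exogenous Parameters

We prove Proposition 3. Choose $\delta\in(0,1)$ with $\beta:=\alpha_0+4\delta<\alpha$ and $(1+\delta)/(1-\delta)\le\kappa$. Constants $K$ depend only on $\delta$ and $v$.

**a) The statistics.** Let $f_0$ equal $0$ for $|u|\le1-\delta$, equal $1$ for $|u|\ge1$, and be linear in between. Smoothing $f_0$ with a Fejér kernel and adding $\delta/2$ gives a function $f$ with

$$f_0\le f\le f_0+\delta,\qquad f(u)=\int e^{\mathrm i\lambda u}\nu(d\lambda).$$

Here $\nu$ is a signed measure on some $[-\Lambda,\Lambda]$, with total variation $\|\nu\|<\infty$.

For $r\in(0,1]$, put $\ell=\lceil\Lambda^2v/(r^2\log(e/r))\rceil$. Fix $t$, and for $0\le s\le\ell$ write

$$g_{j,s}=g_j(y_{t+s},y_{t+s-1};m_t),\qquad\chi_s=h(\theta_{t+s}-m_t).$$

Thus $\chi_0=x_t$. Define

$$W_t=\mathrm{Re}\int\prod_{s=1}^\ell\Big(1+\frac{\mathrm i\lambda g_{1,s}}{r\ell}\Big)\nu(d\lambda),\qquad D_t=\frac1\ell\sum_{s=1}^\ell(g_{2,0}-2g_{1,0}g_{1,s}+g_{2,s}).$$

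**b) Conditional means.** By exogeneity, all the $\chi_s$ are $\mathcal G_{t-1}$-measurable. Successive conditioning shows that $E[W_t|\mathcal G_{t-1}]$ is obtained by replacing each $g_{1,s}$ with $\chi_s$. It also shows that

$$E[D_t|\mathcal G_{t-1}]=d_t:=\frac1\ell\sum_{s=1}^\ell(\chi_s-x_t)^2.$$

Let $\bar\chi$ be the mean of $\chi_1,\dots,\chi_\ell$, and put $\omega=(\ell v)^{-1}\sum_{s=1}^\ell\chi_s^2$. Jensen's inequality gives $\omega\le1$. The numbers $a_s=\lambda\chi_s/(r\ell)$ satisfy $\sum a_s^2\le\omega\log(e/r)$. Since $|(1+\mathrm ia)e^{-\mathrm ia}-1|\le a^2/2$, and by convexity in $\omega$,

$$\Big|\prod_s(1+\mathrm ia_s)-e^{\mathrm i\lambda\bar\chi/r}\Big|\le(e/r)^{\omega/2}-1\le\omega\sqrt{e/r}.$$

We also have $v\omega\le2x_t^2+2d_t$, $|\bar\chi-x_t|\le\sqrt{d_t}$ and $|f'|\le\Lambda\|\nu\|$. With $A=\Lambda^2\|\nu\|^2/(4\delta)+4\|\nu\|/v$, it follows that

$$\big|E[W_t|\mathcal G_{t-1}]-f(x_t/r)\big|\le\delta+A(r^{-2}d_t+r^{-1/2}x_t^2).$$

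Therefore $Z_t=W_t+\delta+A(r^{-2}D_t+r^{-1/2}g_{2,0})$ is a monitor with delay $\ell$, and

$$1\{|x_t|>r\}\le X_t\le1\{|x_t|>(1-\delta)r\}+3\delta+2A(r^{-2}d_t+r^{-1/2}x_t^2).\tag{a.2}$$

**c) Noise.** By successive conditioning, the product in $W_t$ has mean squared modulus at most $(1+\Lambda^2v/(r\ell)^2)^\ell\le e/r$. So $\|W_t\|_2\le Kr^{-1/2}$.

We have $\|D_t\|_2\le K$. Moreover, $D_t-E[D_t|\mathcal G_t]$ is an average of $\ell$ martingale differences with $L^2$ norms at most $K$. Thus

$$\|Z_t\|_2\le Kr^{-2},\qquad\|Z_t-E[Z_t|\mathcal G_t]\|_2\le K(r^{-1/2}+r^{-2}\ell^{-1/2}).$$

Write $Z_t-X_t=\sum_{s=0}^\ell\Delta_{t,s}$, where $\Delta_{t,s}=E[Z_t|\mathcal G_{t+s}]-E[Z_t|\mathcal G_{t+s-1}]$. For fixed $s$ these are martingale differences in $t$, and for fixed $t$ they are orthogonal. Doob's inequality, Cauchy–Schwarz and $\ell\le Kr^{-2}$ give

$$EM\le4\sqrt n\sum_{s=0}^\ell\|\Delta_{t,s}\|_2\le4\sqrt n\Big(\|Z_t\|_2+\sqrt\ell\,\|Z_t-E[Z_t|\mathcal G_t]\|_2\Big)\le K\sqrt n\,r^{-2}.$$

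**d) Conclusion.** Lemma 2 with $p=1$ gives an interval honest on $\mathcal P_0$. By condition i), for large $T$ the grid contains a radius $r$ with $\bar r\le(1-\delta)r\le(1+\delta)\bar r$.

At this radius, $r^{-1/2}Ex_t^2\to0$ by i). Also $r^{-2}Ed_t\to0$, by iii) and the Lipschitz property of $h$. Then (a.2) and ii) give the last hypothesis of Lemma 2, with $\beta'=\alpha_0+3\delta$. Hence $R_T\le r\le\kappa\bar r$ with probability tending to one. QED

## Appendix 3: The Honest Critical Values

We prove Proposition 5. Part i) follows from Proposition 4, because $\varepsilon=O(T^{-1/4})$ in that case. Below, $\xi$ is standard normal with density $\phi$.

**a) The moment problem.** The normal moment vector is interior to the moment space. The duality theorem of Isii (1962) [see Karlin, Studden (1966), Chapter XII] therefore gives, with the minimum attained,

$$S_p(c)=\min\{Eq(\xi):\ q\text{ a polynomial},\ \deg q\le2p,\ q(u)\ge1\{|u|>c\}\text{ on }\mathbb R\}.\tag{a.3}$$

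**Lemma 3:** We have $c_p>z$ and $c_p\to z$. For $0<c<c_p$ there is a symmetric sub-Gaussian law $G$ with a density, sharing the first $2p+1$ normal moments, such that $G(|u|>c)>\alpha$.

**Proof:** A polynomial cannot equal $1\{|u|>z\}$ almost everywhere, so $S_p(z)>\alpha$ by (a.3). Some admissible law then has $G(|u|>c)>\alpha$ for a $c>z$, and hence $c_p>z$. The method of moments gives $c_p\to z$.

Let $c<c'<c_p$, so that $S_p(c')\ge\alpha$. We show that $S_p(c)>\alpha$, and may assume $S_p(c)<1$. The optimal $q$ for $c$ is then nonconstant, of degree $2d\le2p$.

The function $q-1\{|u|\ge c'\}$ is nonnegative and lower semicontinuous. It vanishes only at local minima $u_i$ of $q$, of which there are at most $d$. Put $\Pi(u)=\prod_i(u-u_i)^2$ and $a=E\Pi(\xi)/2>0$. By compactness and comparison of degrees, $\Pi\le a+K(q-1\{|u|\ge c'\})$ for some $K$. Integrating against admissible laws gives $S_p(c)\ge S_p(c')+a/K>\alpha$.

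Finitely many integrals under a probability law can be reproduced by a finitely supported law [Richter (1957)]. So there is an admissible finitely supported law with mass above $\alpha$ on $\{|u|>c\}$. Symmetrize it, and let $\xi'$ have the resulting law. For small $s>0$ and independent $\xi$, the law of $\sqrt{1-s^2}\,\xi'+s\xi$ has all the stated properties. QED

**b) The Kalman filter.** Put $\rho=e^{-\gamma/N}$. The Riccati equation

$$\varepsilon^2=\frac{\rho^2\varepsilon^2}{1+\varepsilon^2}+\frac{\eta^2(1-\rho^2)}{2\gamma}$$

gives $\varepsilon^4\sim\eta^2/N$. The innovations $e_t=y_t-\tilde m_t$ are i.i.d. $N(0,1+\varepsilon^2)$, and

$$\tilde m_t=\mu+\frac{\varepsilon^2}{1+\varepsilon^2}\sum_{i\ge1}\rho^ie_{t-i}.$$

The error $\xi_t=(\theta_t-\tilde m_t)/\varepsilon$ is standard normal and independent of past observations. It is an AR(1) process with coefficient $\rho/(1+\varepsilon^2)$. Hence an average of $F(\xi_t)$ over $k$ dates has variance $O(\mathrm{Var}F(\xi)/(k\varepsilon^2))$.

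**c) The aggregated centre.** Suppose $T/N^p\to\infty$. Consider the weights $w(i)=(1-\lambda)^i$, with $\lambda\to0$ and $\lambda\min(n,N)\to\infty$. The expansion $E(\theta_{t+s}-\theta_t)^2=\eta^2s/N+O(s^2/N^2)$ shows that the TLML error is centred normal with variance

$$\Big(\frac\lambda2+\frac{\eta^2}{2\lambda N}\Big)(1+o(1)).\tag{a.4}$$

Aggregate the values $\lambda_j=jn^{-1/(2p)}\le1$. The index $j=\lceil\varepsilon^2n^{1/(2p)}\rceil$ tends to infinity, and its variance (a.4) is $\varepsilon^2(1+o(1))$. Its penalty in Proposition 2 is $O(\varepsilon^{2p}j^{-p}\log j)$. So, for an index $\hat\jmath$ drawn from $\pi_t$,

$$E(x_t^{(\hat\jmath)}/\varepsilon)^{2p}\le E\xi^{2p}+o(1).\tag{a.5}$$

The variable $\Delta=(m_t^{(\hat\jmath)}-\tilde m_t)/\varepsilon$ is independent of $\xi_t$. The left side of (a.5) is thus $EF_\varepsilon(\Delta)$, where $F_\varepsilon(d)=E[h(\varepsilon(\xi-d))/\varepsilon]^{2p}$. This function is nondecreasing in $|d|$ and converges to $E(\xi-d)^{2p}$, which increases strictly in $|d|$. So $\Delta\to0$ in probability, and $x_t^{(\hat\jmath)}/\varepsilon-\xi_t\to0$ in probability.

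Together with (a.5), this gives uniform integrability of the $2p$-th powers, and hence convergence in $L^{2p}$. By (a.1),

$$E|x_t/\varepsilon-\xi_t|^{2p}\to0,\qquad m_t-\tilde m_t=o_P(\varepsilon).\tag{a.6}$$

**d) Upper bounds.** Take $k=\lceil\varepsilon^{-4p}\rceil$. Then $k\varepsilon^2\to\infty$ and $k=o(T/\log^2(T\varepsilon^{4p}))$.

For part ii), let $p=1$ and $z<c'<c$. Apply Proposition 3 with $\bar r=c'\varepsilon$, $\alpha_0=P(|\xi|>c')$ and $1<\kappa<c/c'$. Its conditions i) and ii) follow from b) and (a.6). Its condition iii) holds because $\ell/N=o(\varepsilon^2)$. By (a.6), the value $c$ is attained.

For part iii), let $c_p<c'<c$. By (a.3) there is a polynomial $q(u)=\sum_{i\le2p}q_iu^i\ge1\{|u|>c'\}$ with $Eq(\xi)<\alpha$. Choose $\delta>0$ and $\beta'<\beta<\alpha$ such that $(1+\delta)c'<c$ and $Eq(\lambda\xi)\le\beta'$ for all $\lambda\in[(1+\delta)^{-1},1]$. With $g_0=1$, define

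$$Z_t=\sum_{i=0}^{2p}q_i(c'/r)^ig_i(t).$$

This is a monitor on $\mathcal P$, with $X_t=q(c'x_t/r)$, $\ell=0$ and $\sigma\le K\sqrt n\,r^{-2p}$. At a grid radius $r\in[c'\varepsilon,(1+\delta)c'\varepsilon]$, the last hypothesis of Lemma 2 follows from b) and (a.6). So $c$ is attained.

**e) Lower bound under feedback.** Suppose $T=O(N^{p+1})$. Let $0<c<c_p$, and take $G$ from Lemma 3. We use moment matching, as in Lepski, Nemirovski, Spokoiny (1999), and apply it to the innovations.

Under $Q_T$, let the $\xi_t$ be i.i.d. with law $G$, independent of the noise $(u_t)$. Put $e_t=\varepsilon\xi_t+u_t$, define $\tilde m_t$ by the series in b), and set

$$\theta_t=\tilde m_t+\varepsilon\xi_t,\qquad y_t=\theta_t+u_t.$$

Then $Q_T\in\mathcal P$. Under both laws, $(y_1,\dots,y_T,\tilde m_T)$ is the same function of the independent variables $e_1,\dots,e_T$ and $e^*=\sqrt{1-\rho^2}\sum_{i\ge0}\rho^ie_{-i}$.

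Under $P_T$ each of these variables is $N(0,1+\varepsilon^2)$, whose density is at least $\phi/\sqrt{1+\varepsilon^2}$. Under $Q_T$ each has the form $u+\varepsilon\xi'$, with $u$ standard normal and $\xi'$ independent and uniformly sub-Gaussian. In particular $(E\xi'^j)^2\le K^jj!$.

The density of $u+\varepsilon\xi'$ is $\phi\sum_j\varepsilon^jE\xi'^j\,\mathrm{He}_j/j!$, where the $\mathrm{He}_j$ are the Hermite polynomials. Each chi-square divergence is therefore at most

$$\sqrt{1+\varepsilon^2}\sum_j\frac{\varepsilon^{2j}(E\xi'^j-E\xi^j)^2}{j!}.$$

This is $O(1)$ for $e^*$ and $O(\varepsilon^{4p+4})=O(1/T)$ for each $e_t$. The joint likelihood ratio thus has a bounded second moment. So $Q_T$ is contiguous to $P_T$ on these variables.

If $C_T\subset[\tilde m_T\pm c\varepsilon]$ with $P_T$-probability tending to one, the same holds under $Q_T$. Then $\limsup Q_T(\theta_T\in C_T)\le G(|u|\le c)<1-\alpha$, which contradicts honesty. This completes part iii).

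**f) Sets of any shape.** Pass to a subsequence along which $\bar c_T\to c<\infty$. Put

$$F_T(u)=P_T(\tilde m_T+\varepsilon u\in C_T,\ |C_T|\le2\bar c_T\varepsilon).$$

Under both $P_T$ and $Q_T$, the pair $(\xi_T,e_T)$ is independent of past observations. Its law is within $O(\varepsilon)$, in total variation, of the product of its marginals. Honesty gives $\int F_T\phi\ge1-\alpha-o(1)$, while $\int F_T\le2\bar c_T$. Hence

$$\int\big(F_T-1_{[-z,z]}\big)(u)\,[\phi(z)-\phi(u)]\,du\le2\phi(z)(c-z)+o(1).$$

The integrand is nonnegative, so $c\ge z$. This also completes part ii).

If $c=z$, then $F_T\to0$ almost everywhere on $\{|u|>z\}$ along a further subsequence. When $T=O(N^{p+1})$, build $Q_T$ as in e) from a law $G$ with $G(|u|>z)>\alpha$. By contiguity, $Q_T(\tilde m_T+\varepsilon u\in C_T)\to0$ for almost every $|u|>z$. Since $G$ has a density, $\limsup Q_T(\theta_T\in C_T)\le G(|u|\le z)<1-\alpha$ along this subsequence. So the sets are not honest on $\mathcal P$, which proves part iv). QED
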